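\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hstar}{h^\star}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\TD}{\mathsf{TD}}
\newcommand{\RTD}{\mathsf{RTD}}
\newcommand{\VCD}{\mathsf{VCD}}
\newcommand{\LD}{\mathsf{LD}}
\newcommand{\wcTD}{\mathsf{wc}\text{-}\mathsf{TD}}
\newcommand{\Sig}[1]{\Sigma_{\mathsf{#1}}}
\newcommand{\mcTD}{\Sigma_{\mathsf{mc}}\text{-}\mathsf{TD}}
\newcommand{\nxt}{\operatorname{next}}

\title{Sequential Teaching under Minimal Change:\\ From the VC Dimension to the Littlestone Dimension}
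\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In preference-based sequential teaching, a learner revises its hypothesis after each example, following a preference function that is known to the teacher. Mansouri, Chen, Vartanian, Zhu and Singla showed that every finite class of VC dimension $d$ can be taught with $d$ examples, to a learner that never changes its hypothesis without need. We ask whether this can be strengthened to a learner that never changes \emph{more labels} than it needs to, in the sense of set inclusion. This requirement is met by every learner that moves to a nearest consistent hypothesis in a weighted Hamming distance. We show that no bound in terms of the VC dimension survives. There are classes of VC dimension two on which every such learner needs arbitrarily many examples, even if it is designed for the class and knows the target. We then determine the worst case exactly: for all $2\le d\le\ell$, the largest teaching complexity of a class of VC dimension $d$ and Littlestone dimension $\ell$ is $\ell$. Finally, we show that hard classes must be very large, since $O(d^2+d\log\log n)$ examples always suffice on $n$ instances.
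\end{abstract}

\section{Introduction}\label{sec:intro}

Machine teaching asks how many labeled examples a helpful teacher needs in order to bring a learner to a target hypothesis \citep{goldman1995}. The answer depends on what the learner is allowed to do. Much of the theory compares it with the VC dimension ($\VCD$) of the hypothesis class, under restrictions that are meant to exclude unnatural agreements between teacher and learner.

For batch teaching, this comparison is now complete. The recursive and preference-based models \citep{zilles2011,gao2017} and the non-clashing model \citep{kirkpatrick2019} need $O(\VCD^2)$ examples \citep{hu2017}. Matching lower bounds were recently given by \citet{chen2026} for recursive teaching, and announced by \citet{benevides2026} for both recursive and non-clashing teaching.

In sequential teaching, the learner's next hypothesis may depend on its current one \citep{balbach2005,chen2018}. \citet{mansouri2020} placed the batch and sequential models in one framework, in which each model is a family of preference functions. Their main theorem is that a suitable sequential learner can be taught with $\VCD$ examples. This learner is of the \emph{win-stay lose-shift} type: it keeps its hypothesis until an example contradicts it. After a contradiction, however, it may relabel many instances that have nothing to do with the example. This freedom is substantial. For instance, it lets three examples convey any of the $128$ labelings of seven instances \citep[Appendix~C.3]{mansouri2020}. These authors ask how other notions of collusion-freeness would affect the complexity of sequential teaching.

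A standard way to remove this freedom is the principle of \emph{minimal change}: the set of labels that the learner changes should be inclusion-minimal among the changes that restore consistency. Win-stay lose-shift is the special case in which no change is needed. The principle underlies classical operators for belief revision and update \citep{dalal1988,winslett1988}, and has metric counterparts in online learning \citep{widrow1990,crammer2006}. It is also satisfied by the Hamming-distance preference with which \citet[Table~3]{mansouri2020} beat recursive teaching on the Warmuth class. It is therefore natural to hope that their bound, or at least a weaker function of $\VCD$, can always be attained by a learner of this kind. We show that it cannot, and we identify the parameter that takes its place.

\begin{table}[t]
\centering
\begin{tabular}{l|ccc|c}
Families & $\Sig{global}$ & $\Sig{gvs}$ & $\Sig{wsls}$ & $\Sig{mc}$ (this paper)\\
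\midrule
Model & recursive & non-clashing & win-stay & minimal change\\
Worst case at $\VCD=d$ & $\Theta(d^2)$ & $\Theta(d^2)$ & $\le d$ & unbounded for $d\ge2$\\
On $\cF_\ell$, from the all-ones hypothesis & $\le2$ & $\le 2$ & $\le 2$ & $\ell$
\end{tabular}
\caption{Teaching complexity of the best preference function in each family. The class $\cF_\ell$, constructed in Section~\ref{sec:lower}, has VC dimension two for every $\ell\ge2$.}
\label{tab:overview}
\end{table}

\subsection{Overview of Main Results}

We write $\Sig{mc}$ for the family of minimal-change preference functions, and $\mcTD$ for the teaching complexity of its best member. Our results are as follows (see also Table~\ref{tab:overview}).
\begin{itemize}
\item We show that $\mcTD$ is unbounded at VC dimension two. More precisely, for all $2\le d\le \ell$ we construct a class of VC dimension $d$ and Littlestone dimension $\ell$ that requires $\ell$ examples from every initial hypothesis. The bound still holds if the learner knows the target, and if each update may pass over any fixed number of consistent hypotheses (Section~\ref{sec:lower}).
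\item We construct, for every finite class, a minimal-change preference function whose teaching complexity is at most the Littlestone dimension. The lower bound is therefore exactly optimal for every pair $2\le d\le\ell$ (Section~\ref{sec:upper}).
\item We show that one example suffices at VC dimension one, and that $O(d^2+d\log\log n)$ examples suffice at VC dimension $d$ on $n$ instances. For fixed $d$, any class that requires $\ell$ examples thus has size at least doubly exponential in $\ell$ (Section~\ref{sec:properties}).
\end{itemize}

Our classes are obtained by iterating the power complex construction of \citet{danzer1984} from the theory of abstract polytopes; see also \citet[Chapter~8]{mcmullen2002}. We show that the iteration never raises the VC dimension above two, while each round adds one to the teaching complexity. In a similar spirit, \citet{brukhim2022} used high-dimensional complexes without short cycles to separate two dimensions in multiclass learning. Our classes have tower-type size, so we do not determine the worst case as a function of $n$. For fixed $d\ge 2$, we place its order between $\log^* n$ and $\log\log n$.

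\section{The Teaching Model}\label{sec:model}

We work in the framework of \citet{mansouri2020}, which we recall here.

\paragraph{The teaching domain.}
Let $\cX$ be a finite set of instances, and let $\cH\subseteq\{0,1\}^{\cX}$ be a class with $|\cH|\ge2$. We identify a hypothesis with the set of instances that it labels $1$. Thus the symmetric difference $h\sd h'$ is the set of instances on which $h$ and $h'$ disagree. For a set $S$ of labeled examples, the \emph{version space} $\cH(S)$ consists of the hypotheses consistent with $S$. The \emph{interval} between two hypotheses is
\[
[h,h']=\{h''\in\cH \mid h\sd h''\subseteq h\sd h'\}.
\]
It consists of the hypotheses that agree with $h$ and $h'$ wherever these two agree. Hence a version space that contains $h$ and $h'$ contains all of $[h,h']$.

\paragraph{Preferences and interaction.}
A preference function is a map $\sigma:\cH\times2^{\cH}\times\cH\to\mathbb R$. The learner starts at $h_0\in\cH$ with version space $H_0=\cH$, and the teacher has a target $\hstar\in\cH$. At time $t$, the teacher presents an example $z_t=(x_t,\hstar(x_t))$. The version space becomes $H_t=\cH(\{z_1,\dots,z_t\})$, and the learner moves to some
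\[
h_t\in\operatorname*{arg\,min}_{h'\in H_t}\sigma(h';H_t,h_{t-1}).
\]
The teacher observes $h_t$, and teaching ends when $h_t=\hstar$. More generally, we call any sequence $h_0,z_1,h_1,\dots,z_T,h_T=\hstar$ with $h_t\in H_t$ for all $t$ a \emph{run} of length $T$, whether or not it comes from a preference function.

\paragraph{Dimensions of a class.}
The VC dimension $\VCD(\cH)$ is the largest size of a set of instances on which $\cH$ realizes all labelings. The \emph{Littlestone dimension} of a nonempty $H\subseteq\cH$ is $\LD(H)=0$ if $|H|=1$, and otherwise
\begin{equation}\label{eq:ld}
\LD(H)=1+\max_x\ \min_{y\in\{0,1\}}\LD(\{h\in H\mid h(x)=y\}),
\end{equation}
where $x$ ranges over the instances on which $H$ takes both labels. It is monotone in $H$, it is at least the VC dimension, and it equals the optimal mistake bound of deterministic online learning \citep{littlestone1988}.

The worst-case teaching dimension $\wcTD(\cH)$ is the least $k$ such that every $g\in\cH$ has a set $S_g$ of at most $k$ examples with $\cH(S_g)=\{g\}$. The recursive teaching dimension $\RTD(\cH)$ is the least $k$ for which there is a linear order on $\cH$ such that every $g$ is the first element of $\cH(S_g)$ for some set $S_g$ of at most $k$ examples. Logarithms are to base two, except for $\ln$.

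\section{The Complexity of Teaching under Minimal Change}\label{sec:complexity}

\subsection{Teaching Dimension for a Family of Preference Functions}

Let $D_\sigma(\cH,h_0,\hstar)$ be the number of examples used by an optimal teacher when the learner's ties are broken adversarially. At least one example is always presented, even if $h_0=\hstar$. For a preference function $\sigma$ and a family $\Sigma$, put
\[
\TD_{\cX,\cH,h_0}(\sigma)=\max_{\hstar\in\cH}D_\sigma(\cH,h_0,\hstar),
\qquad
\Sigma\text{-}\TD_{\cX,\cH,h_0}=\min_{\sigma\in\Sigma}\TD_{\cX,\cH,h_0}(\sigma).
\]
The family $\Sig{global}$, in which $\sigma(h';H,h)$ depends only on $h'$, gives $\RTD$. The family $\Sig{gvs}$ of collusion-free functions of $(h',H)$ contains $\Sig{global}$ and gives the no-clash teaching dimension. The win-stay lose-shift family $\Sig{wsls}$ consists of the functions for which $h$ is always the unique minimizer of $\sigma(\cdot\,;H,h)$ over $\cH$. \citet[Section~5.3]{mansouri2020} prove that
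\begin{equation}\label{eq:wsls}
\Sig{wsls}\text{-}\TD_{\cX,\cH,h_0}\le\VCD(\cH).
\end{equation}

\subsection{Minimal-change Preference Functions}

\begin{definition}[Minimal change]\label{def:mc}
The family $\Sig{mc}$ consists of the preference functions $\sigma$ such that, for all $H\subseteq\cH$ and $h,h',h''\in\cH$,
\[
h\sd h'\subsetneq h\sd h''\quad\Longrightarrow\quad\sigma(h';H,h)<\sigma(h'';H,h).
\]
We say that an update from $h$ to $h'\in H$ \emph{skips} the hypotheses in $(H\cap[h,h'])\setminus\{h'\}$.
\end{definition}

A learner with $\sigma\in\Sig{mc}$ never skips a hypothesis. Taking $h'=h$ in the definition shows that $\Sig{mc}\subseteq\Sig{wsls}$. Changes that are incomparable under inclusion may be ranked in any way, whatever their sizes.

The family contains every weighted Hamming distance
\begin{equation}\label{eq:hamming}
\sigma(h';H,h)=\sum_{x\in h\sd h'}w_{H,h}(x),\qquad w_{H,h}(x)>0,
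\end{equation}
where the weights may depend on the version space and on the current hypothesis. Conversely, these distances realize every update rule that skips nothing.

\begin{lemma}\label{lem:weights}
For every nonempty $H\subseteq\cH$ and every $h\in\cH$, let $\nxt(H,h)\in H$ be such that the update from $h$ to $\nxt(H,h)$ skips nothing. Then there is a function $\sigma$ of the form \eqref{eq:hamming} for which $\nxt(H,h)$ is always the unique minimizer of $\sigma(\cdot\,;H,h)$ over $H$.
\end{lemma}

\begin{proof}
Use weight $1$ on $h\sd\nxt(H,h)$, and weight $|\cX|+1$ elsewhere. Then $\nxt(H,h)$ has value at most $|\cX|$. Every other member of $H$ lies outside $[h,\nxt(H,h)]$, so it disagrees with $h$ on an instance of weight $|\cX|+1$. For $H=\varnothing$, any positive weights will do.
\end{proof}

Two examples illustrate the family.
\begin{enumerate}[(i)]
\item On the powerset $\{0,1\}^n$, a minimal-change learner can relabel only the instance that it has just been shown. Hence $\mcTD=n$, and the order of the examples cannot be used to encode further labels.
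\item Let $\cH$ consist of $\varnothing$ and all three-element subsets of $n$ instances. Suppose that the unweighted Hamming learner starts at a triple and the target is $\varnothing$. This learner replaces a refuted element by another one for as long as it can, so it needs $n-2$ examples. Here the fault lies with the weights: the class has $\LD\le3$, so $\mcTD\le3$ by Theorem~\ref{thm:upper} below.
\end{enumerate}
As the second example shows, it is easy to defeat one fixed learner. A lower bound on $\mcTD$ has to defeat all of them.

\section{A Lower Bound at VC Dimension Two}\label{sec:lower}

In this section we show that \eqref{eq:wsls} has no analogue for $\Sig{mc}$.

\begin{theorem}\label{thm:lower}
Let $2\le d\le\ell$ and $k\ge0$ be integers. There is a finite class $\cH$ with $\VCD(\cH)=d$ and $\LD(\cH)=\ell$ that has the following property. For every $h_0\in\cH$ there is a target $\hstar$ such that every run from $h_0$ to $\hstar$ in which each update skips at most $k$ hypotheses has length at least $\ell$. In particular, $\mcTD_{\cX,\cH,h_0}\ge\ell$ for every $h_0\in\cH$.
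\end{theorem}

Table~\ref{tab:square} shows the mechanism on ten hypotheses, the faces of a square. To reach the empty face, the learner has to pass through an edge and then a vertex. We need the same behavior over many levels, without shattering three instances.

\begin{table}[t]
\centering
\begin{tabular}{c|l||c|c|c}
Rank & Hypotheses, as labels of $x_1x_2x_3x_4$ & $t$ & $z_t$ & $h_t$\\
\hline
3 & 1111 & 0 & & 1111\\
2 & 1100,\ 0110,\ 0011,\ 1001 & 1 & $(x_1,0)$ & 0110\\
1 & 1000,\ 0100,\ 0010,\ 0001 & 2 & $(x_2,0)$ & 0010\\
0 & 0000 & 3 & $(x_3,0)$ & 0000
\end{tabular}
\caption{The class $\cF_3$ for $q=2$, which has VC dimension two, and a shortest run from $1111$ to $0000$ that skips nothing.}
\label{tab:square}
\end{table}

\subsection{Layered Families}

The proof rests on a definition and two lemmas. Lemma~\ref{lem:descent} shows that layered families are slow to teach, and Lemma~\ref{lem:power} constructs layered families of VC dimension at most two.

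\begin{definition}[Layered family]
Let $q\ge2$. A family $\cF$ of subsets of a finite set $X$, with an integer-valued rank function $\rho$, is \emph{$q$-layered} if the following hold.
\begin{enumerate}[(P1)]
\item $\cF$ contains $\varnothing$ and $X$, and is closed under intersection.
\item $\rho(\varnothing)=0$, and $\rho(B)<\rho(A)$ whenever $B\subsetneq A$ are members of $\cF$.
\item Let $B\subseteq A$ be members with $\rho(B)\le\rho(A)-2$, and let $x\in A\setminus B$. Then at least $q-1$ members $C$ satisfy $B\subseteq C\subseteq A\setminus\{x\}$ and $\rho(C)=\rho(A)-1$.
\end{enumerate}
The \emph{height} of $\cF$ is $\rho(X)$.
\end{definition}

\begin{lemma}\label{lem:descent}
Let $\cF$ be a $q$-layered family on $X\subseteq\cX$, and write $\widehat A=A\cup(\cX\setminus X)$ for $A\in\cF$. Suppose that $\cH$ consists of all the hypotheses $\widehat A$, together with any number of hypotheses that contain $X$. Let $h_0\supseteq X$ and $\hstar=\widehat\varnothing$. Then every run from $h_0$ to $\hstar$ in which each update skips at most $q-2$ hypotheses has length at least $\rho(X)$.
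\end{lemma}

\begin{proof}
Every $h\in\cH$ has $h\cap X\in\cF$. During the run, $\rho(h_t\cap X)$ goes from $\rho(X)$ to $0$. It suffices to show that it drops by at most one in each update.

Put $A=h_{t-1}\cap X$ and $B=h_t\cap X$, and suppose that $\rho(B)\le\rho(A)-2$. By (P2), we have $A\not\subseteq B$ and $B\neq X$. In particular $h_t=\widehat B$. If $x_t\in A$, then $x_t$ is labeled $0$ and so lies outside $B$; in this case put $x=x_t$. Otherwise, let $x$ be any element of $A\setminus B$. The set $A\cap B$ belongs to $\cF$ and has rank at most $\rho(B)$. So (P3) gives $q-1$ members $C$ of rank $\rho(A)-1$ with
\[
A\cap B\subseteq C\subseteq A\setminus\{x\}.
\]
We check that the update skips each $\widehat C$.
\begin{itemize}
\item $\widehat C\in H_t$. Examples outside $X$ have label $1$, which agrees with $\widehat C$. Examples in $X$ have label $0$. Those presented before time $t$ lie outside $A$, because $h_{t-1}\in H_{t-1}$. The instance $x_t$ either lies outside $A$ or equals $x$. Hence none of them lies in $C$.
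\item $\widehat C\in[h_{t-1},h_t]$. Outside $X$, it agrees with $h_t$. Inside $X$, it differs from $h_{t-1}$ only on $A\setminus C\subseteq A\setminus B$.
\item $\widehat C\ne h_t$, because $\rho(C)>\rho(B)$.
\end{itemize}
Thus the update skips at least $q-1$ hypotheses, a contradiction.
\end{proof}

We now define the iterated power complexes. Fix $q\ge2$, and start with $X_0=\varnothing$, $\cF_0=\{\varnothing\}$ and $\rho(\varnothing)=0$. The instances of the next level are the colorings of the current instances:
\[
X_{r+1}=\{1,\dots,q\}^{X_r}.
\]
For $u\in X_{r+1}$ and $A\in\cF_r$, let
\[
Q(u,A)=\{v\in X_{r+1}\mid v(c)=u(c)\text{ for all }c\in X_r\setminus A\}.
\]
The next family and its rank function are
\[
\cF_{r+1}=\{\varnothing\}\cup\{Q(u,A)\mid u\in X_{r+1},\ A\in\cF_r\},
\qquad \rho(\varnothing)=0,\quad\rho(Q(u,A))=\rho(A)+1.
\]
The rank is well defined, because $A$ is the set of coordinates that are not constant on $Q(u,A)$. Note also that $Q(v,A)=Q(u,A)$ for every $v\in Q(u,A)$.

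\begin{lemma}\label{lem:power}
For every $r\ge0$, the family $\cF_r$ is $q$-layered of height $r$, and $\VCD(\cF_r)\le2$.
\end{lemma}

\begin{proof}
Call instances $v_1,v_2,v_3$ and members $A_1,A_2,A_3$ a \emph{triangle} if $v_i\in A_j$ holds exactly when $i\neq j$. Three shattered instances give a triangle. We show by induction that $\cF_r$ is $q$-layered of height $r$ and has no triangle. This is trivial for $r=0$. Assume it for $r$.

\emph{Properties (P1) and (P2).} We have $X_{r+1}=Q(u,X_r)$, which has rank $r+1$. If $Q(u,A)$ and $Q(u',A')$ share an element $v$, their intersection is $Q(v,A\cap A')\in\cF_{r+1}$. Nonempty members have positive rank. Finally, $Q(u,B)\subsetneq Q(u',A)$ implies $B\subsetneq A$, and hence a strict inequality of ranks.

\emph{Property (P3).} Let $A,B\in\cF_{r+1}$ and $x$ be as in (P3), and write $A=Q(x,A_0)$.

Suppose first that $B=Q(u,B_0)$. Then $B_0\subseteq A_0$ and $\rho(B_0)\le\rho(A_0)-2$. Since $x\notin B$, there is a coordinate $c\notin B_0$ with $x(c)\neq u(c)$. Since $x,u\in A$, we have $c\in A_0$. By induction, there are $q-1$ members $C_0\in\cF_r$ of rank $\rho(A_0)-1$ with $B_0\subseteq C_0\subseteq A_0\setminus\{c\}$. The corresponding sets $Q(u,C_0)$ are distinct, lie between $B$ and $A\setminus\{x\}$, and have rank $\rho(A)-1$.

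Suppose next that $B=\varnothing$. Then $\rho(A_0)\ge1$, so we can pick $c\in A_0$. There is a member $C_0\subseteq A_0\setminus\{c\}$ of rank $\rho(A_0)-1$: take $C_0=\varnothing$ if $\rho(A_0)=1$, and otherwise apply (P3) to $\varnothing\subseteq A_0$. Let $u$ range over the $q-1$ colorings that differ from $x$ exactly at $c$. The sets $Q(u,C_0)$ are distinct, lie in $A\setminus\{x\}$, and have rank $\rho(A)-1$.

\emph{No triangle.} Suppose that $v_1,v_2,v_3$ and $A_1,A_2,A_3$ form a triangle in $\cF_{r+1}$. Each $A_i$ is nonempty, so $A_i=Q(u_i,B_i)$ with $B_i\in\cF_r$. Fix $i$, and let $j,j'$ be the other two indices. The set $A_i$ contains $v_j$ and $v_{j'}$, but not $v_i$. Hence there is a coordinate $c_i\notin B_i$ with
\[
v_i(c_i)\neq v_j(c_i)=v_{j'}(c_i).
\]
The set $A_j$ contains $v_i$ and $v_{j'}$, which differ at $c_i$. Therefore $c_i\in B_j$, and in the same way $c_i\in B_{j'}$. So $c_1,c_2,c_3$ and $B_1,B_2,B_3$ form a triangle in $\cF_r$, a contradiction.
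\end{proof}

\subsection{Complexity Results}

The two lemmas already show that $\cF_\ell$ requires $\ell$ examples when $h_0=X_\ell$. It remains to handle all initial hypotheses and to fix the two dimensions.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $q=k+2$. Let $\cX$ be the disjoint union of three blocks. Two of them are copies of $X_\ell$, each carrying a copy of $\cF_\ell$. The third has $d$ instances and carries its powerset. Let $\cH$ consist of all hypotheses that coincide on one block with a member of that block's family, and are identically $1$ on the other two blocks.

\emph{Step (i): teaching complexity.} Every $h_0\in\cH$ contains at least one of the two copies of $X_\ell$. Lemma~\ref{lem:descent}, applied to that copy, gives the target and the lower bound.

\emph{Step (ii): VC dimension.} No hypothesis has zeros in two different blocks, so every shattered set lies in one block. By Lemma~\ref{lem:power} and $d\ge2$, we get $\VCD(\cH)=d$.

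\emph{Step (iii): Littlestone dimension.} We describe an online learner that makes at most $\ell$ mistakes. It predicts $1$ until its first mistake. This mistake identifies the only block in which the target has zeros, and the learner continues to predict $1$ outside that block.

If it is the third block, at most $d-1\le\ell-1$ labels remain unknown, and each causes at most one mistake. Otherwise, the target restricts on the block to some $A\in\cF_\ell$ with $\rho(A)\le\ell-1$. The learner then runs the closure algorithm \citep{helmbold1990}: it predicts with the smallest member of $\cF_\ell$ that contains the positive examples seen in the block. This member is contained in $A$, and each mistake increases its rank. So there are at most $\ell-1$ further mistakes.

Hence $\LD(\cH)\le\ell$. The reverse inequality follows from Step~(i) and Theorem~\ref{thm:upper} below, whose proof does not use this section.
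\end{proof}

\paragraph{Remark 1.}
Theorem~\ref{thm:lower} is a statement about all runs. It therefore covers learners that randomize, remember the whole history, or are told the target in advance. It also covers preferences that satisfy Definition~\ref{def:mc} with $\le$ in place of $<$, such as \eqref{eq:hamming} with some weights equal to zero. For these, adversarial tie-breaking can always select an update that skips nothing.

\paragraph{Remark 2.}
The class $\cF_\ell$ is easy for the other families in Table~\ref{tab:overview}. Finite intersection-closed classes satisfy $\RTD\le\VCD$ \citep{doliwa2014}, so two examples suffice for $\Sig{global}$ and for every family containing it. Two examples also suffice for $\Sig{wsls}$, by \eqref{eq:wsls}.

\section{A Matching Upper Bound}\label{sec:upper}

We now show that the Littlestone dimension plays the role for $\Sig{mc}$ that the VC dimension plays for $\Sig{wsls}$.

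\begin{theorem}\label{thm:upper}
For every finite class $\cH$ there is a $\sigma\in\Sig{mc}$, of the form \eqref{eq:hamming}, such that $\TD_{\cX,\cH,h_0}(\sigma)\le\LD(\cH)$ for every $h_0\in\cH$.
\end{theorem}

Together with Theorem~\ref{thm:lower}, this determines the worst case.

\begin{corollary}\label{cor:exact}
For all $2\le d\le\ell$, the maximum of $\mcTD_{\cX,\cH,h_0}$ over all finite classes with $\VCD(\cH)=d$ and $\LD(\cH)=\ell$, and all $h_0\in\cH$, is exactly $\ell$.
\end{corollary}

The teacher has two tasks. It must let the learner identify the target, and it must then lead the learner there by minimal changes. We first isolate the second task (Definition~\ref{def:walk}, Lemma~\ref{lem:walk} and Lemma~\ref{lem:guided}). We then show that the two tasks can share a single budget of $\LD(\cH)$ examples.

\subsection{Walks between Hypotheses}

\begin{definition}[Steps and walks]\label{def:walk}
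A pair $(h,h')$ of hypotheses is a \emph{step} if, for some $x\in h\sd h'$, the hypothesis $h'$ is the only member of $[h,h']$ that disagrees with $h$ on $x$. A \emph{walk} of length $j\ge0$ from $h$ to $g$ is a sequence $h=g_0,\dots,g_j=g$ in which each $(g_{i-1},g_i)$ is a step and $g_i\in[g_{i-1},g]$. We write $\delta(h,g)$ for the least length of such a walk.
\end{definition}

Replacing every hypothesis $h$ by $h\sd g$ preserves intervals, steps, and the VC and Littlestone dimensions. When bounding $\delta(h,g)$, we may therefore assume that $g=\varnothing$. For hypotheses $M\subseteq A$, the interval $[A,M]$ consists of the hypotheses $B$ with $M\subseteq B\subseteq A$, and a walk from $A$ to $M$ is a decreasing chain of steps. This gives two facts.
\begin{enumerate}[(W1)]
\item $\delta(A,\varnothing)\le\delta(A,M)+\delta(M,\varnothing)$.
\item Let $x\in A\setminus M$, and let $B$ be an inclusion-maximal hypothesis with $M\subseteq B\subseteq A\setminus\{x\}$. Then $(A,B)$ is a step, since any member of $[A,B]$ that avoids $x$ equals $B$ by maximality.
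\end{enumerate}

\begin{lemma}\label{lem:walk}
For all $h,g\in\cH$, we have $\delta(h,g)\le\LD([h,g])$.
\end{lemma}

\begin{proof}
We use induction on the size of $[h,g]$. The case $h=g$ is trivial, so assume that $g=\varnothing$ and $h=A\neq\varnothing$. Let $M\subseteq A$ be an inclusion-minimal nonempty hypothesis, and pick $x\in M$. Let $B$ be an inclusion-maximal hypothesis contained in $A\setminus\{x\}$. By (W2), both $(M,\varnothing)$ and $(A,B)$ are steps. By (W1),
\[
\delta(A,\varnothing)\le1+\min\{\delta(A,M),\,\delta(B,\varnothing)\}.
\]
Every member of $[A,M]$ contains $x$, and no member of $[B,\varnothing]$ does. In particular, both are nonempty proper subsets of $[A,\varnothing]$. By induction and \eqref{eq:ld}, the right-hand side is at most
\[
1+\min\{\LD([A,M]),\,\LD([B,\varnothing])\}\le\LD([A,\varnothing]).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:guided}
Fix a linear order on $\cH$. For each $g\in\cH$, let $S_g$ be a set of examples such that $g$ is the first element of $\cH(S_g)$. Then there is a $\sigma$ of the form \eqref{eq:hamming} such that, for all $h_0,g\in\cH$,
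\[
D_\sigma(\cH,h_0,g)\le\max\Big\{1,\ |S_g|+\max_{h\in\cH(S_g)}\delta(h,g)\Big\}.
\]
\end{lemma}

\begin{proof}
For nonempty $H\subseteq\cH$, let $g_H$ be its first element. Given $h$, consider the members $h'$ of $H$ for which the update from $h$ to $h'$ skips nothing. Let $\nxt(H,h)$ be one of them that minimizes $\delta(h',g_H)$. Take the function $\sigma$ given by Lemma~\ref{lem:weights}.

If the target $g$ equals $h_0$, any one example suffices. Otherwise, the teacher first presents $S_g$ in any order, stopping if the learner reaches $g$. From then on, the version space $H$ satisfies $g\in H\subseteq\cH(S_g)$, so $g_H=g$.

Suppose that the learner is now at $h\in H$ with $h\ne g$. Let $(h,g_1)$ be the first step of a shortest walk from $h$ to $g$. Let $x\in h\sd g_1\subseteq h\sd g$ witness that it is a step. The teacher presents $(x,g(x))$, which gives the version space $H'=\{h'\in H\mid h'(x)\neq h(x)\}$. Since $g_1\in[h,g]\subseteq H$, we have $g_1\in H'$. By the choice of $x$, we have $H'\cap[h,g_1]=\{g_1\}$, so the update to $g_1$ would skip nothing. Therefore
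\[
\delta(\nxt(H',h),g)\le\delta(g_1,g)\le\delta(h,g)-1.
\]
Repeating this brings the learner to $g$ within $\delta(h,g)$ examples.
\end{proof}

\subsection{Complexity Results}

It is known that $\RTD\le\LD$ \citep{doliwa2014}, so the two lemmas already give the bound $2\,\LD(\cH)$. To remove the factor two, we use the potential behind Littlestone's standard optimal algorithm. We choose $S_g$ so that the Littlestone dimension of the version space drops by at least $|S_g|$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\ell=\LD(\cH)$.

\emph{Step (i): the examples.} Call a set $S$ of examples \emph{tight} if $\cH(S)\neq\varnothing$ and $\LD(\cH(S))\le\ell-|S|$. The empty set is tight. For each $g\in\cH$, let $S_g$ be a largest tight set consistent with $g$.

\emph{Step (ii): the order.} We claim that $|S_h|>|S_g|$ for every $h\in\cH(S_g)\setminus\{g\}$. Put $j=|S_g|$ and pick $x\in h\sd g$. The instance $x$ does not occur in $S_g$. It splits $\cH(S_g)$ into a part $H^g$ that contains $g$ and a part $H^h$ that contains $h$. By \eqref{eq:ld},
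\[
\min\{\LD(H^g),\LD(H^h)\}\le\LD(\cH(S_g))-1\le\ell-j-1.
\]
The set $S_g\cup\{(x,g(x))\}$ is not tight, so $\LD(H^g)>\ell-j-1$. Hence $\LD(H^h)\le\ell-j-1$. This says that $S_g\cup\{(x,h(x))\}$ is tight, and the claim follows. Now order $\cH$ by nondecreasing $|S_g|$. By the claim, each $g$ is the first element of $\cH(S_g)$.

\emph{Step (iii): the total cost.} For $h\in\cH(S_g)$, we have $[h,g]\subseteq\cH(S_g)$. Lemma~\ref{lem:walk} gives
\[
\delta(h,g)\le\LD(\cH(S_g))\le\ell-|S_g|.
\]
Since $\ell\ge1$, Lemma~\ref{lem:guided} completes the proof.
\end{proof}

\section{Properties of the Teaching Complexity Parameter $\mcTD$}\label{sec:properties}

In this section we examine two ways in which one might try to strengthen Theorem~\ref{thm:lower}: by lowering the VC dimension, and by using small classes.

\subsection{VC Dimension One}

The condition $d\ge2$ cannot be dropped.

\begin{lemma}
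If $\VCD(\cH)=1$, then $\TD_{\cX,\cH,h_0}(\sigma)=1$ for every $\sigma\in\Sig{mc}$ and every $h_0\in\cH$.
\end{lemma}

\begin{proof}
After flipping labels, we may assume that $h_0=\varnothing$. If $\hstar=\varnothing$, any example suffices. Otherwise, put $H^x=\{h\in\cH\mid x\in h\}$ for $x\in\hstar$. On any two instances of $\hstar$, the patterns $00$ and $11$ occur, so one of $01$ and $10$ does not. Hence the sets $H^x$ form a chain. Choose $x$ with $H^x$ smallest. Every member of $H^x$ then contains $\hstar$. After the example $(x,1)$, the target is therefore the unique most preferred hypothesis in the version space.
\end{proof}

\subsection{Teaching Complexity w.r.t.\ the Size of the Domain}

Theorem~\ref{thm:upper} and the inequality $\LD(\cH)\le\log|\cH|$ give the bound $O(d\log n)$ at VC dimension $d$ on $n$ instances. The next theorem improves the dependence on $n$ exponentially. It also replaces $n$ by the worst-case teaching dimension, which is at most $n$.

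\begin{theorem}\label{thm:loglog}
Let $d=\VCD(\cH)$ and $\tau=\wcTD(\cH)$. Then $\delta(h,g)=O(d\log\log(4+\tau/d))$ for all $h,g\in\cH$. Consequently, for every $h_0\in\cH$,
\[
\mcTD_{\cX,\cH,h_0}\le\RTD(\cH)+O\big(d\log\log(4+\tau/d)\big).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:loglog}. It builds the walk backwards from the target, and maintains a set $Y$ of instances that must be corrected before the walk built so far can be used. At the price of $4d$ further steps, it replaces $|Y|/d$ by at most its $4/5$th power. A doubly logarithmic bound for recursive teaching was obtained earlier by \citet{moran2015}, who iterate a power saving in the size of the version space.

\begin{corollary}\label{cor:size}
\leavevmode
\begin{enumerate}
\item Let $\cH$ have VC dimension $d\ge2$ on $n$ instances, and put $L=\log\log(4+n/d)$. Then $\mcTD_{\cX,\cH,h_0}=O(d\cdot\min\{d+L,\ L^2\})$ for every $h_0$.
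\item For every even $d\ge2$ and infinitely many $n$, there are a class of VC dimension $d$ on $n$ instances and an initial hypothesis with $\mcTD_{\cX,\cH,h_0}\ge\frac d2\log^*(n/d)$.
\end{enumerate}
\end{corollary}

Here $\log^*a$ is the number of times that $\log$ must be applied to $a$ to reach a value of at most one.

\begin{proof}
\textbf{Part 1.} Combine Theorem~\ref{thm:loglog} with two known bounds. The first is $\RTD(\cH)=O(d^2)$ \citep{hu2017}. The second is $\RTD(\cH)=O(d\log^2(2+\log(en/d)))$ \citep[Corollary~2]{zhou2026}, which builds on work of Huang and Lu, and is $O(dL^2)$.

\textbf{Part 2.} Let $q=2$ and $r\ge2$. The family $\cF_r$ contains $\varnothing$, $X_r$ and all singletons, so its VC dimension is exactly two. Take $d/2$ disjoint copies of $X_r$, and let $\cH$ consist of all unions of one member of $\cF_r$ from each copy. Then $\VCD(\cH)=d$.

Define the rank of a union as the sum of the ranks of its parts. Properties (P1) and (P2) are immediate. For (P3), let $A'$ and $B'$ be the parts of $A$ and $B$ in the copy that contains $x$. There is a member $C'$ of rank $\rho(A')-1$ with $B'\subseteq C'\subseteq A'\setminus\{x\}$: it is either $B'$ itself or is given by (P3) for $\cF_r$. Replacing $A'$ by $C'$ in $A$ gives the required set.

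So $\cH$ is $2$-layered of height $rd/2$, and Lemma~\ref{lem:descent} gives the lower bound $rd/2$ for $h_0=\cX$. Finally, $|X_1|=1$ and $|X_{i+1}|=2^{|X_i|}$, so $\log^*(n/d)\le\log^*|X_r|=r-1$.
\end{proof}

\section{Conclusion and Future Work}

The linear bound of \citet{mansouri2020} holds for learners that are restricted in when they change their hypothesis. We showed that it fails, together with every other bound in terms of the VC dimension, once they must also change an inclusion-minimal set of labels. The failure begins at VC dimension two, and from there on the worst case is exactly the Littlestone dimension. The obstruction differs from those in batch teaching. On $\cF_\ell$, two examples identify the target, and the remaining cost is that of moving the learner there.

Three questions remain. The first is to close the gap between $\log^*n$ and $\log\log n$ in Corollary~\ref{cor:size}. A layered family of height $\ell$, bounded VC dimension and size $2^{2^{O(\ell)}}$ would show that the upper bound has the right dependence on $n$. The second concerns the weights in Theorem~\ref{thm:upper}, which depend on the version space. We do not know whether a bound in terms of the Littlestone dimension holds for minimal-change preferences that depend only on the current hypothesis. The third is whether a bound in terms of the VC dimension can be recovered for structured classes, such as halfspaces or maximum classes.

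\appendix

\section{Supplementary Materials for Section~\ref{sec:properties}: Proof of Theorem~\ref{thm:loglog}}\label{app:loglog}

Fix $h,g\in\cH$. As in Section~\ref{sec:upper}, assume that $g=\varnothing$ and write $A=h$. Let $\cF=[A,\varnothing]$ be the family of hypotheses contained in $A$. Its VC dimension is at most $d$.

A \emph{state} is a pair $(M,Y)$ with $M\in\cF$ and $Y\subseteq\cX\setminus M$. Its \emph{region} and its \emph{cost} are
\[
\cF(M,Y)=\{B\in\cF\mid M\subseteq B,\ B\cap Y=\varnothing\},
\qquad
c(M,Y)=\max_{B\in\cF(M,Y)}\delta(B,\varnothing).
\]
The region always contains $M$. Passing to a state with a smaller region cannot increase the cost. We first show that removing one instance from $Y$ costs at most one step, and then that most of $Y$ can be removed at a cost of $4d$ steps.

\begin{lemma}\label{lem:drop}
For every state $(M,Y)$ and every $y\in Y$, we have $c(M,Y\setminus\{y\})\le c(M,Y)+1$. Consequently, $\delta(A,\varnothing)\le c(M,Y)+|Y|$ for every state.
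\end{lemma}

\begin{proof}
Let $B\in\cF(M,Y\setminus\{y\})$. If $y\notin B$, then $B\in\cF(M,Y)$. If $y\in B$, then (W2) gives a step from $B$ to a hypothesis $C$ with $M\subseteq C\subseteq B\setminus\{y\}$, and this $C$ lies in $\cF(M,Y)$. In both cases $\delta(B,\varnothing)\le c(M,Y)+1$. For the second claim, remove the elements of $Y$ one at a time, and note that $A\in\cF(M,\varnothing)$.
\end{proof}

\begin{lemma}\label{lem:shrink}
There is an absolute constant $m_0\ge4$ with the following property. Let $(M,Y)$ be a state with $m:=|Y|/d\ge m_0$. Then there is a state $(M',Y')$ with
\[
|Y'|\le m^{4/5}d\qquad\text{and}\qquad c(M',Y')\le c(M,Y)+4d.
\]
\end{lemma}

\begin{proof}
Call the sets $B\cap Y$ with $B\in\cF$ \emph{traces}. By Sauer's lemma \citep{sauer1972}, there are at most $(e|Y|/d)^d=(em)^d$ traces. Put
\[
s=d\sqrt m,\qquad p=\lfloor s\ln(em)\rfloor+1,\qquad b=s\,(em)^{1/4}.
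\]
Then $(p+b)/d\le\sqrt m\ln(em)+1+e^{1/4}m^{3/4}$. We choose $m_0$ so that this is at most $m^{4/5}$ for all $m\ge m_0$.

\emph{Step (i): excluding large traces.} We use the standard $\varepsilon$-net argument \citep{haussler1987}. Draw $p$ independent uniform elements of $Y$. A fixed trace with at least $s$ elements is missed with probability at most
\[
(1-1/\sqrt m)^p\le e^{-p/\sqrt m}<(em)^{-d}.
\]
By a union bound, there is a set $R\subseteq Y$ with $|R|\le p$ such that
\begin{equation}\label{eq:net}
B\in\cF\ \text{ and }\ B\cap R=\varnothing\quad\Longrightarrow\quad|B\cap Y|<s.
\end{equation}

\emph{Step (ii): growing a tree of states.} Suppose that no state satisfies the conclusion of the lemma. We build a rooted tree of depth $4d$. Each node $v$ at depth $j$ carries a state $(M_v,Y_v)$ with
\begin{equation}\label{eq:inv}
R\subseteq Y_v\subseteq Y\qquad\text{and}\qquad c(M_v,Y_v)\le c(M,Y)+j.
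\end{equation}
The root carries $(M,Y)$.

Consider a node $v$ at depth $j<4d$. Choose an inclusion-minimal set $U$ such that $R\subseteq U\subseteq Y_v$ and $\cF(M_v,U)=\cF(M_v,Y_v)$. The state $(M_v,U)$ has cost at most $c(M,Y)+j$. By our supposition, $|U|>m^{4/5}d\ge p+b$. Hence $|U\setminus R|>b$.

For each $y\in U\setminus R$, the minimality of $U$ gives a hypothesis
\[
B_y\in\cF(M_v,U\setminus\{y\})\setminus\cF(M_v,U).
\]
It contains $M_v\cup\{y\}$ and avoids $U\setminus\{y\}$. Attach to $v$, by an edge labeled $y$, a child that carries the state $(B_y,U\setminus\{y\})$. The region of this state is contained in $\cF(M_v,U\setminus\{y\})$. By Lemma~\ref{lem:drop}, its cost is at most $c(M,Y)+j+1$. So the child satisfies \eqref{eq:inv}.

\emph{Step (iii): counting the leaves.} Every internal node has more than $b$ children, so there are more than $b^{4d}$ leaves. A leaf $v$ is determined by the sequence of $4d$ edge labels on its path from the root. The hypotheses carried by the nodes increase along this path, so all of these labels lie in the trace $M_v\cap Y$. Since $M_v$ avoids $Y_v\supseteq R$, this trace has fewer than $s$ elements by \eqref{eq:net}. Choosing first the trace and then the sequence, we find that the number of leaves is at most
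\[
(em)^d\,s^{4d}=b^{4d},
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
By the definition of $\tau$, there is a set $Y$ of at most $\tau$ instances on which $g=\varnothing$ differs from every other hypothesis. The state $(\varnothing,Y)$ has region $\{\varnothing\}$ and cost $0$.

Starting from this state, apply Lemma~\ref{lem:shrink} for as long as $|Y|/d\ge m_0$. Each application replaces $|Y|/d$ by at most its $4/5$th power. The process therefore stops after $J=O(\log\log(4+\tau/d))$ applications, at a state with cost at most $4dJ$ and with $|Y|<m_0d$. By Lemma~\ref{lem:drop},
\[
\delta(h,g)\le4dJ+m_0d=O\big(d\log\log(4+\tau/d)\big).
\]
This holds for all $h,g\in\cH$. Finally, apply Lemma~\ref{lem:guided} to a linear order and sets $S_g$ that attain $\RTD(\cH)$. This gives the bound on $\mcTD_{\cX,\cH,h_0}$.
\end{proof}

\end{document}
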